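# CERTIFYING LOW-SNR INFORMATION SURPLUS WITH ONE GAUSSIAN INTEGRAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a Rényi correction leave the leading information surplus of two noisy observations intact? Anonymous (2027) bounds this surplus from below using moment-matched Gaussian entropies and order-two Rényi penalties. For a finite source at signal-to-noise ratio $t$, the bound has error $O(t^3)$. We give a simpler, self-contained proof of the full result. A one-dimensional Gaussian integral expresses each penalty through a finite average over two independent copies of the signal, and three elementary expectations show that its terms of order $t$ and $t^2$ cancel. The argument needs no derivatives of densities, domination estimates, change of reference measure, or Hermite series. The same calculation also gives dimension-free constants and an explicit noise level above which the certificate detects a positive covariance interaction.

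## 1 INTRODUCTION

Two groups of model parameters, observed together, may carry more information about a training fact than the total they carry separately. Anonymous (2027), which we call the *source paper*, denotes this difference by $\Delta_F$ and certifies its sign through a computable quantity $B_F$. Its main theoretical result, Propositions 1 and 2 there, states that $B_F\le\Delta_F$ at every noise level. It also identifies a common $t^2$ coefficient for the two quantities at low signal-to-noise ratio (SNR) $t$, with errors of order $t^3$.

The difficult step is to show that the Rényi divergence between a Gaussian mixture and its moment-matched Gaussian is $O(t^3)$. Existing arguments expand the densities and then integrate. They must therefore control a remainder over the whole observation space, or sum an infinite series of moments.

We integrate first. The integral is exact and leaves a finite sum, to which the scalar expansion $e^x=1+x+x^2/2+O(|x|^3)$ applies term by term. Because the certificate is evaluated with this same integral, one identity serves both its computation and its error analysis. Sections 4 and 5 contain the complete proof. Section 6 adds a quantitative refinement on which that proof does not depend.

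## 2 RELATED WORK

The closest work is the source paper, to which the certificate and the theorem are due. Its Appendix C divides both densities by the standard Gaussian density $\phi$ and applies Taylor's theorem in $L^2(\phi)$ with parameter $\sqrt t$. This requires square-integrable envelopes for three derivatives of each ratio, followed by a pointwise lower bound on the Gaussian ratio. We replace that whole argument. The two short surrounding steps, the entropy sandwich and the log-determinant expansion, follow the source paper and are proved again below.

More generally, matching moments is known to make smoothed distributions close. Chen & Niles-Weed (2020, Theorem 2.5) obtain exact chi-square asymptotics under sub-Gaussian tail conditions, and the third-order estimate is a special case of their theorem. Nonasymptotic bounds through moment differences appear in Bandeira et al. (2017), Wu & Yang (2019, Lemma 9), and Doss et al. (2023). Applied here, that method bounds the denominator below, expands the density difference in an infinite series, and controls Gaussian moments of every order to sum it. We use none of these results, nor the classical low-SNR expansions of mutual information (Prelov & Verdú, 2004; Guo et al., 2005).

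Writing a squared mixture density with two independent copies is the standard second-moment device of Ingster & Suslina (2003). The resulting Gaussian integral is a rescaled Mehler kernel. Kitagawa (2020) evaluates such integrals for mixture reduction, and Appendix B of the source paper derives an equivalent of our identity (10) for numerical use. Our contribution is to obtain the error estimate directly from this identity.

## 3 PROBLEM FORMULATION

**Source, target, and observations.** Let $U$ take finitely many values, and let the target $F$ be a function of $U$ with class probabilities $p_f>0$. This includes the uniform source and balanced binary target of the source paper. For fixed vector-valued functions $X_i,X_j$ of $U$, we observe

$$Y_g=\sqrt t\,X_g+Z_g,\qquad g\in\{i,j\},\quad t>0, \tag{1}$$

where $Z_i,Z_j$ are standard Gaussian vectors and $U,Z_i,Z_j$ are independent.

A parameter group $m_g(U)$ observed with any noise covariance $\sigma_g^2I\succ0$ takes this form after division by $\sigma_g$, which preserves mutual information. The source paper's choice $\sigma_g^2=\rho S_g^2$, with $S_g^2=\operatorname{tr}\operatorname{Cov}(m_g(U))$, corresponds to $X_g=(m_g(U)-\mathbb E m_g(U))/S_g$ and $t=1/\rho$.

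**The surplus as a signed sum of entropies.** We work in nats; division by $\ln2$ converts every information quantity to bits. Write $P_i,P_j,P_{ij}$ for the laws of $Y_i,Y_j,(Y_i,Y_j)$, and append the subscript $|f$ for conditioning on $F=f$. These laws have bounded densities and finite variances, so their differential entropies $h$ are finite. The surplus is

$$\begin{aligned}\Delta_F&=I(F;Y_i,Y_j)-I(F;Y_i)-I(F;Y_j)\\
&=\big[h(P_{ij})-h(P_i)-h(P_j)\big]-\sum_fp_f\big[h(P_{ij|f})-h(P_{i|f})-h(P_{j|f})\big]\\
&=:\sum_Pc_P\,h(P).\end{aligned} \tag{2}$$

The last sum runs over the labeled mixtures in the preceding line, and its coefficients do not depend on $t$. Each $P$ is the law of $\sqrt t\,X+Z$ for a fixed, finitely supported signal $X$ and an independent standard Gaussian $Z$.

## 4 THE SURPLUS CERTIFICATE

Let $Q_P$ be the Gaussian with the mean and covariance of $P$, and let $q$ and $p$ be their respective densities. Define the Rényi penalty and the Gaussian surplus by

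$$R_P=\ln\int\frac{p(y)^2}{q(y)}\,\mathrm dy,\qquad \Delta_G=\sum_Pc_P\,h(Q_P). \tag{3}$$

The certificate charges a penalty for each positive coefficient in (2):

$$B_F=\Delta_G-\sum_{c_P>0}c_PR_P=\Delta_G-R_{P_{ij}}-\sum_fp_f\big(R_{P_{i|f}}+R_{P_{j|f}}\big). \tag{4}$$

This is the quantity in equation (12) of the source paper.

**Proposition 1** (Validity at every noise level)**.** *For all $t>0$,*

$$0\le\Delta_F-B_F\le\sum_P|c_P|\,R_P. \tag{5}$$

*Proof.* Put $d_P=h(Q_P)-h(P)$. The quadratic polynomial $\ln q$ has equal expectations under $P$ and $Q_P$, so $d_P=\mathbb E_P\ln(p/q)$. Jensen's inequality, applied on each side, gives

$$0=-\ln\mathbb E_P(q/p)\le d_P\le\ln\mathbb E_P(p/q)=R_P.$$

Hence every term of

$$\Delta_F-B_F=\sum_{c_P>0}c_P(R_P-d_P)+\sum_{c_P<0}|c_P|\,d_P$$

lies between zero and $|c_P|R_P$. □

## 5 WHY THE CERTIFICATE DETECTS AN INTERACTION

With $\|\cdot\|_{\mathrm F}$ denoting the Frobenius norm, the covariance interaction is

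$$\Gamma_F=\sum_fp_f\,\|\operatorname{Cov}(X_i,X_j\mid F=f)\|_{\mathrm F}^2-\|\operatorname{Cov}(X_i,X_j)\|_{\mathrm F}^2. \tag{6}$$

All order estimates refer to $t\to0^+$ with the signals fixed.

**Lemma 1** (Third-order penalty)**.** *If $X$ has finite support, $Z$ is an independent standard Gaussian, and $P$ is the law of $\sqrt t\,X+Z$, then $R_P=O(t^3)$.*

**Proposition 2** (Accuracy at low SNR)**.** *In the channel* (1),

$$\boxed{\Delta_F=\tfrac12\Gamma_Ft^2+O(t^3),\qquad B_F=\tfrac12\Gamma_Ft^2+O(t^3),\qquad 0\le\Delta_F-B_F=O(t^3).} \tag{7}$$

*Thus $\Gamma_F>0$ implies that $B_F>0$ throughout some interval $0<t<t_0$.*

*Proof of Lemma 1.* Translations and rotations preserve $R_P$, so assume that $a=\sqrt t\,X$ has mean zero and diagonal covariance $V$, possibly singular. Let $b$ be an independent copy of $a$, and write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. Then

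$$p(y)^2=\mathbb E\big[\varphi_I(y-a)\,\varphi_I(y-b)\big],\qquad q=\varphi_{I+V}.$$

**Integrating the noise.** For real $\alpha,\beta$ and $\lambda\ge0$, put $\kappa=\lambda/(1+2\lambda)$. In one dimension,

$$\frac{\varphi_1(y-\alpha)\,\varphi_1(y-\beta)}{\varphi_{1+\lambda}(y)}=\sqrt{\frac{1+\lambda}{2\pi}}\,\exp\Big[-\frac{y^2}{2(1-\kappa)}+(\alpha+\beta)y-\frac{\alpha^2+\beta^2}2\Big]. \tag{8}$$

Since $\int e^{-y^2/(2v)+zy}\,\mathrm dy=\sqrt{2\pi v}\,e^{vz^2/2}$ for $v>0$, and $(1+\lambda)(1-\kappa)=1+\lambda\kappa$, the integral of (8) is

$$\sqrt{1+\lambda\kappa}\;\exp\big[\alpha\beta-\tfrac12\kappa(\alpha+\beta)^2\big]. \tag{9}$$

Multiply (9) over coordinates and average over $(a,b)$. With $K=V(I+2V)^{-1}$, we obtain

$$R_P=\tfrac12\ln\det(I+VK)+\ln\mathbb E\,e^{s-w},\qquad s=a^{\mathsf T}b,\quad w=\tfrac12(a+b)^{\mathsf T}K(a+b). \tag{10}$$

**Expanding the finite average.** The copies are independent and centered, and $a+b$ has covariance $2V$. Therefore

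$$\mathbb Es=0,\qquad \mathbb Es^2=\operatorname{tr}V^2,\qquad \mathbb Ew=\operatorname{tr}VK. \tag{11}$$

Both $V$ and $K$ are $O(t)$, so each of the finitely many outcomes has $s=O(t)$ and $w=O(t^2)$. Thus $e^{s-w}-1=s-w+s^2/2+O(t^3)$. Applying $\ln x\le x-1$ to the diagonal entries of $I+VK$ and to the average in (10) gives

$$\begin{aligned}0\le R_P&\le\tfrac12\operatorname{tr}VK+\mathbb E\big[e^{s-w}-1\big]\\
&=\tfrac12\operatorname{tr}VK-\operatorname{tr}VK+\tfrac12\operatorname{tr}V^2+O(t^3).\end{aligned} \tag{12}$$

The three traces sum to $\frac12\operatorname{tr}\big(V(V-K)\big)=\operatorname{tr}V^2K=O(t^3)$, because $V-K=2VK$. □

*Proof of Proposition 2.* If the signal of $P$ has dimension $d$ and covariance $C$, expanding $\ln(1+x)$ at each eigenvalue of $tC$ gives

$$h(Q_P)=\tfrac12\ln\det\big(2\pi e(I+tC)\big)=\frac d2\ln(2\pi e)+\frac t2\operatorname{tr}C-\frac{t^2}4\|C\|_{\mathrm F}^2+O(t^3). \tag{13}$$

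Dimension and trace add across the two groups. The squared Frobenius norm of the joint covariance also counts its two off-diagonal blocks, so

$$h(Q_{P_{ij}})-h(Q_{P_i})-h(Q_{P_j})=-\frac{t^2}2\|\operatorname{Cov}(X_i,X_j)\|_{\mathrm F}^2+O(t^3).$$

The same formula holds within each target class. Combining these formulas as in (2) yields $\Delta_G=\frac12\Gamma_Ft^2+O(t^3)$. By Lemma 1, the differences $\Delta_G-B_F$ in (4) and $\Delta_F-B_F\ge0$ in (5) are both $O(t^3)$. This proves (7), and the last assertion follows from $B_F/t^2\to\Gamma_F/2$. □

## 6 AN EXPLICIT NOISE CUTOFF

The source paper leaves its error constants and $t_0$ unspecified. Keeping the scalar remainder in (12) supplies both, as shown in Appendix A.

**Proposition 3** (Dimension-free constants)**.** *Suppose that the signal $X$ of every mixture in* (2) *lies within distance $L>0$ of its own mean. Then, for all $t>0$,*

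$$R_P\le L^6t^3,\qquad 0\le\Delta_F-B_F\le6L^6t^3,\qquad B_F\ge\tfrac12t^2\big(\Gamma_F-7L^6t\big). \tag{14}$$

*In particular, $B_F>0$ whenever $0<t<\Gamma_F/(7L^6)$.*

## 7 DISCUSSION AND CONCLUSION

Propositions 1 and 2 and Lemma 1 recover the identically numbered statements of the source paper, for the same certificate and with no added hypothesis. The proof also covers nonuniform sources and arbitrary finite targets. Once the noise has been integrated out, the accuracy of the certificate reduces to the trace cancellation in (12).

The explicit cutoff is conservative. The source paper's normalization forces $L^2\ge2$ for the joint signal, and its development example reports $\Gamma_F\approx0.067$. The cutoff there is at most about $1.2\times10^{-3}$, well below the experimental value $t=1/8$. Positivity at that setting still rests on the source paper's interval computations.

## REPRODUCIBILITY

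All proofs appear in Sections 4 and 5 and Appendix A. None depends on data or numerical computation.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been formally verified.

## A DERIVATION OF THE EXPLICIT CONSTANTS

We prove Proposition 3 in the notation of (10). Set $r=L^2t$ and $\tau=\operatorname{tr}VK=\mathbb Ew$. We have $\|a\|^2,\|b\|^2\le r$, together with $0\preceq K\preceq I/2$ and $K\preceq V$. Hence

$$|s|\le r,\qquad 0\le w\le r,\qquad \tau\le\operatorname{tr}V^2=\mathbb Es^2\le r^2.$$

**The penalty for $r\ge1$.** Convexity gives $e^{s-w}\le e^s\le\cosh r+(s/r)\sinh r$. Since $\mathbb Es=0$ and $\ln\cosh r\le r^2/2$, identity (10) yields $R_P\le\tau/2+r^2/2\le r^3$.

**The penalty for $r\le1$.** The products $s\,a^{\mathsf T}Ka$ and $s\,b^{\mathsf T}Kb$ have mean zero, each being linear in one centered copy. Thus $\mathbb E[sw]=\mathbb E[a^{\mathsf T}b\,b^{\mathsf T}Ka]=\operatorname{tr}V^2K$. Using $V-2VK=K$,

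$$\mathbb E(s-w)^2=\operatorname{tr}V^2-2\operatorname{tr}V^2K+\mathbb Ew^2=\tau+\mathbb Ew^2\le\tau+r\tau\le\tau+r^3.$$

For $x\le r$, we have $e^x-1\le x+x^2/2+r^3/2$, because the Lagrange remainder is nonpositive when $x\le0$ and at most $er^3/6$ otherwise. The first line of (12), which holds for every $t$, now gives

$$R_P\le\frac\tau2-\tau+\frac{\tau+r^3}2+\frac{r^3}2=r^3.$$

**The certificate.** The positive coefficients in (2) sum to $3$, and the negative ones sum to $-3$. Inequality (5) therefore gives $\Delta_F-B_F\le6r^3$. For $x\ge0$,

$$0\le\ln(1+x)-x+x^2/2\le x^3/3.$$

Since $\operatorname{tr}V^3\le(\operatorname{tr}V)^3\le r^3$, each remainder in (13) lies in $[0,r^3/6]$. It follows that $\Delta_G\ge\frac12\Gamma_Ft^2-\frac12r^3$. Subtracting the penalties in (4), which total at most $3r^3$, proves the last inequality in (14). □
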